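\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Hit}{\mathrm{Hit}}
\newcommand{\Heavy}{\mathrm{Heavy}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\title{Model-checking positive equality-free logic\\ on a sparse random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive equality-free sentences can be evaluated on the Random Graph in Logspace. Equivalently, one can decide in Logspace whether such a sentence holds almost surely in $G(n,1/2)$. We study the same problem for $G(n,n^{-\alpha})$, where $0<\alpha<1$, and prove that it is decidable precisely when $\alpha$ is a computable irrational. For irrational algebraic $\alpha$ it is NP-complete.

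For every rational $\alpha\in(0,1)$, no algorithm separates the sentences that almost surely hold from those that almost surely fail. This is so even for sentences with eight quantifier blocks, built from edge atoms by $\forall$, $\exists$ and $\wedge$ alone. Such inseparability was known for full first-order logic, through an interpretation of arithmetic that depends on negation. Our proof encodes constraints on entropies instead.
\end{abstract}

\section{Introduction}

For a fixed structure $\mathcal B$, the problem $\MC(\mathcal B)$ asks whether a given sentence of the logic $\{\forall,\exists,\wedge,\vee\}$ is true on $\mathcal B$. Madelaine and Martin \cite{MM} proved that for finite $\mathcal B$ it is in Logspace or is complete for NP, co-NP or Pspace. Bodirsky, Kozik, Madelaine, Martin and Wrona \cite{BKMMW} explained this tetrachotomy by whether some sentence \emph{breaks} $\wedge$ or $\vee$, and extended it to several infinite families. One of their examples is the Random Graph. There Existential can always play a vertex adjacent to everything so far, and Universal a vertex adjacent to nothing. Neither connective breaks, and the problem is in Logspace.

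By the zero-one law \cite{GKLT,Fagin}, that algorithm decides which positive equality-free sentences hold almost surely in $G(n,1/2)$. For full first-order logic this problem is Pspace-complete \cite{Grandjean}, so giving up negation and equality saves a great deal. We ask how much it saves when the random graph is sparse.

For full first-order logic, the behaviour of $G(n,n^{-\alpha})$ with $0<\alpha<1$ is classical. Shelah and Spencer \cite{SS} proved a zero-one law when $\alpha$ is irrational. When $\alpha$ is rational, the graph interprets initial segments of arithmetic, and no algorithm separates the almost surely true sentences from the almost surely false ones (see \cite{SS,Dolan} and \cite[Chapter~8]{Spencer}). The interpretation has to say that vertices are distinct and that certain extensions are absent. A positive sentence can say neither. It defines a monotone property, and it survives the identification of vertices. One might therefore expect the positive theory to be decidable. We have not found the question in the literature.

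For irrational $\alpha$, we derive from the machinery of \cite{SS} that $\wedge$ breaks and $\vee$ does not. The problem is then NP-complete if $\alpha$ is algebraic. Our main result is that for every rational $\alpha\in(0,1)$ the inseparability survives the removal of negation, equality and even disjunction. Thus it holds already for the logic $\{\forall,\exists,\wedge\}$ of the quantified constraint satisfaction problem. As a consequence, one cannot decide whether the threshold of such a sentence is $o(n^{-\alpha})$ or $\omega(n^{-\alpha})$.

The proof replaces negation by scarcity. At a rational exponent there are rooted graphs whose expected number of copies, over given roots, is constant. By choosing one vertex well, Existential can arrange for a prescribed pattern of nearly $\log n$ such copies, but large deviation bounds limit what more she can arrange. By choosing one vertex well, Universal can destroy the copies over any family of roots of size somewhat below $\log n$. A sentence can therefore impose both upper and lower bounds on the projections of a relation, and these become constraints on entropies.

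The argument that such constraints are undecidable is essentially Yashfe's \cite{Yashfe}, and builds on K\"uhne and Yashfe \cite{KY}. We need a version with exact linear solutions on one side and no approximate solutions on the other, so we include a proof, which uses the groups of Kharlampovich, Myasnikov and Sapir \cite{KMS}. We do not use the recent work on unconditional information inequalities \cite{IIP}. Our contribution is the encoding into the random graph.

Section~\ref{sec:prelim} collects some estimates, and Section~\ref{sec:irr} treats irrational exponents. Section~\ref{sec:hard} supplies the undecidable problem, which we encode at rational exponents in Section~\ref{sec:rat}. We end with some open questions.

\section{Preliminaries}\label{sec:prelim}

Graphs are undirected and loopless. A sentence is \emph{positive} if it is built from atoms $E(x,y)$ and $x=y$ by $\forall,\exists,\wedge,\vee$. It is \emph{conjunctive} if it uses neither $=$ nor $\vee$. We evaluate sentences by the usual game between Universal (he) and Existential (she).

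An event holds \emph{a.a.s.} if its probability tends to $1$. For $p=p(n)$, let $\MC(p)$ be the problem of deciding whether a positive equality-free sentence holds a.a.s.\ in $G(n,p)$. We take the following notions from \cite{BKMMW}, reading truth as truth a.a.s. A sentence $\overline Q(\phi_1\wedge\phi_2)$ \emph{breaks} $\wedge$ if it is not true, while $\overline Q\phi_1$ and $\overline Q\phi_2$ both are. A sentence $\overline Q(\phi_1\vee\phi_2)$ \emph{breaks} $\vee$ if it is true, while neither $\overline Q\phi_1$ nor $\overline Q\phi_2$ is. An algorithm \emph{separates} one set from another if it halts on all inputs, accepts the members of the first and rejects those of the second.

From now on $\alpha\in(0,1)$ and $\lambda>0$ are constants, and
\[
p=\lambda n^{-\alpha},\qquad G=G(n,p),\qquad L=\ln n,\qquad K=\ln L .
\]
Implicit constants may depend on $\alpha$, $\lambda$ and the sentence under discussion.

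For a finite graph $X$ put $\delta(X)=v(X)-\alpha e(X)$. For $Y\subseteq V(X)$, the value $\delta(Y)$ refers to the subgraph of $X$ induced by $Y$. This set function is submodular. We call $X$ \emph{safe over} $R\subseteq V(X)$ if $\delta(Y)>\delta(R)$ whenever $R\subsetneq Y\subseteq V(X)$. An \emph{extension} of a map $R\to V(G)$ is a map $V(X)\to V(G)$ that agrees with it and preserves every edge not inside $R$. An \emph{embedding} is an injective homomorphism.

\begin{lemma}[\cite{SS}; see {\cite[Chapter~5]{Spencer}}]\label{lem:safe}
If $X$ is safe over $R$, then a.a.s.\ every map $R\to V(G)$ has an extension.
\end{lemma}
This is usually stated for injective maps. The general case follows because identifying vertices of $R$ preserves safety. The next lemma uses the moment method of \cite{JOR}.

\begin{lemma}\label{lem:count}
Fix $X$ and $R\subseteq V(X)$. A.a.s.\ every injective map $R\to V(G)$ has $O(F)$ injective extensions, where
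\[
F=\sum_{R\subseteq Y\subseteq V(X)}L^{|Y\setminus R|}\,n^{\delta(X)-\delta(Y)} .
\]
\end{lemma}
\begin{proof}
Fix the map, let $N$ count its injective extensions, and put $k=\lceil L\rceil$. Choose $k$ potential extensions one after another. At each step let $Y$ consist of $R$ and the vertices sent into earlier images. There are at most $(k\,v(X))^{|Y\setminus R|}n^{v(X)-|Y|}$ choices, and all edges not inside $Y$ are new. Hence $\mathbb E N^k\le (CF)^k$ for a constant $C$. By Markov's inequality, $N>e^{|R|+1}CF$ has probability at most $n^{-|R|-1}$.
\end{proof}

\begin{lemma}\label{lem:nbr}
Fix $\varepsilon>0$. A.a.s.\ the following hold for every $D\subseteq V(G)$.
\begin{itemize}
\item[(i)] If $|D|\le L/(Kp)$, then at least $n^{1-\varepsilon}$ vertices have no neighbour in $D$.
\item[(ii)] If $|D|\le K/p$, then at most $n/L^{K}$ vertices have $K^2$ or more neighbours in $D$.
\end{itemize}
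\end{lemma}
\begin{proof}
For fixed $D$, the vertices outside $D$ behave independently. In (i) each has the property with probability $(1-p)^{|D|}=n^{-o(1)}$. In (ii) the probability is at most $(e/K)^{K^2}=o(L^{-K})$, and $|D|=o(n/L^K)$. By Chernoff's bound, either statement fails with probability at most $\exp(-n^{1-o(1)})$. There are only $\exp(n^{\alpha+o(1)})$ sets $D$ to consider.
\end{proof}

\section{The irrational case}\label{sec:irr}

Let $\alpha$ be irrational, and let $\phi$ be a prenex positive sentence whose universal variables are $x_1,\ldots,x_m$, in this order. A \emph{plan} for $\phi$ consists of a graph $H$, a surjection $f$ from the variables to $V(H)$ that satisfies the quantifier-free part, and sets $H_0\subseteq\cdots\subseteq H_m=V(H)$, such that:
\begin{itemize}
\item $H_{i-1}$ contains the images of all variables that precede $x_i$;
\item $f(x_i)$ is outside $H_{i-1}$ and has no neighbour there;
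\item $H_0$ is safe over $\emptyset$, and $H_i$ is safe over $H_{i-1}\cup\{f(x_i)\}$.
\end{itemize}

\begin{lemma}\label{lem:plan}
If $\phi$ has a plan, then it holds a.a.s. Otherwise it fails a.a.s.
\end{lemma}
\begin{proof}
Given a plan, Existential maintains a homomorphism $H_i\to G$ and plays according to it. It remains a homomorphism when the next move of Universal is added, and she then extends it by Lemma~\ref{lem:safe}. Homomorphisms preserve the quantifier-free part, so she wins.

For the converse, let $\phi$ have $N$ variables. By the first moment method, a.a.s.\ every non-empty set of at most $N$ vertices has $\delta>0$. Given a set $P$ of fewer than $N$ vertices, call $x\notin P$ \emph{generic} if it has no neighbour in any set $X\supseteq P\cup\{x\}$ of size at most $N$ for which
\begin{equation}\label{eq:rigid}
\delta(X)<\delta(Y)\quad\text{whenever}\quad P\cup\{x\}\subseteq Y\subsetneq X .
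\end{equation}
Suppose $x$ does have a neighbour in such an $X$. For $P\subseteq Y\subseteq X$ we have $\delta(X)\le\delta(Y\cup\{x\})\le\delta(Y)+1$. The first inequality is strict unless $Y\cup\{x\}=X$, and in that case the second is strict. By Lemma~\ref{lem:count} there are only $o(n)$ such $X$. So a.a.s.\ every $P$ has a generic vertex.

Suppose $G$ has these two properties and satisfies $\phi$. We construct a plan. Let Existential follow a winning strategy, while Universal always plays a vertex generic for the set played so far. Let $H$ be induced by all the played vertices. For $P\subseteq V(H)$, let $\widehat P$ minimise $\delta$ among the sets between $P$ and $V(H)$. Minimisers are closed under intersection by submodularity, and have equal size by irrationality, so $\widehat P$ is unique. Thus $H$ is safe over $\widehat P$. Submodularity also shows that $\widehat P$ is monotone in $P$.

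Let $P$ be the set played before $x_i$, let $x$ be the value of $x_i$, and put $H_{i-1}=\widehat P$. The set $X=\widehat{P\cup\{x\}}$ satisfies \eqref{eq:rigid}, so $x$ has no neighbour in it. Therefore
\[
\delta(X\setminus\{x\})=\delta(X)-1\le\delta(H_{i-1}\cup\{x\})-1\le\delta(H_{i-1}).
\]
This gives $X\setminus\{x\}=H_{i-1}$, and all conditions of a plan follow.
\end{proof}

\begin{theorem}\label{thm:irr}
Let $\alpha\in(0,1)$ be irrational. On $G(n,n^{-\alpha})$ some sentence breaks $\wedge$ and none breaks $\vee$. The problem $\MC(n^{-\alpha})$ is NP-hard, and is decidable if $\alpha$ is computable. If $\alpha$ is algebraic, then $\MC(n^{-\alpha})$ is NP-complete and $\MC(1-n^{-\alpha})$ is co-NP-complete.
\end{theorem}
\begin{proof}
A plan for a disjunction is a plan for one disjunct, so $\vee$ does not break. Let $m=\lceil1/\alpha\rceil$, $\phi_1(y)=\bigwedge_{i<m}E(x_i,y)$ and $\phi_2(y)=E(x_m,y)$. A.a.s.\ any $m-1$ vertices have a common neighbour, while $m$ fixed vertices are pairwise non-adjacent and have none. So $\forall x_1\ldots x_m\exists y\,(\phi_1\wedge\phi_2)$ breaks $\wedge$. As in \cite{BKMMW}, this gives NP-hardness: in a CNF formula replace the literals $v$ and $\neg v$ by $\phi_1(y_v)$ and $\phi_2(y_v)$, and prefix $\forall\bar x\,\exists\bar y$.

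A plan has at most $N$ vertices. Its validity depends only on how $\alpha$ compares with the fractions of denominator at most $N^2$, so we may replace $\alpha$ by a rational that compares in the same way. This rational is computable if $\alpha$ is, and in polynomial time if $\alpha$ is algebraic. Safety over $R$ is then tested in polynomial time by minimising the submodular function $\delta$ over the supersets of $R\cup\{z\}$, for each $z\notin R$.

Finally, the negation of a positive equality-free sentence about $G(n,1-n^{-\alpha})$ is a positive sentence about its complement, with atoms $E(x,y)\vee x=y$. Both Lemma~\ref{lem:plan} and the reduction above apply to these atoms.
\end{proof}

\section{Hardness}\label{sec:hard}

A function $h$ on the subsets of a finite set $Q$ is \emph{almost entropic} if it is a limit of positive multiples of joint entropy functions of finitely-valued random variables indexed by $Q$. It is then monotone and submodular. We write unions by juxtaposition, and put $h(X\mid Y)=h(XY)-h(Y)$ and $\cl(Y)=\{q:h(q\mid Y)=0\}$.

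A \emph{configuration} $(Q,\cI,\cJ)$ consists of a finite set $Q$, a family $\cI$ of subsets of size $2$ or $3$, and a non-empty family $\cJ$ of subsets of size $4$.
\begin{itemize}
\item It is \emph{feasible} if some almost entropic $h$ has $h(I)\le2$ for all $I\in\cI$ and $h(J)\ge4$ for all $J\in\cJ$.
\item It is \emph{linear} if there are a finite vector space $V\ne0$ and linear maps $\pi_q:V^4\to V$ such that $\pi_I=(\pi_q)_{q\in I}$ takes at most $|V|^2$ values for all $I\in\cI$, and $\pi_J$ is bijective for all $J\in\cJ$.
\end{itemize}
We use two known results. The first is the Ahlswede--K\"orner lemma, after passage to the limit.

\begin{lemma}[{\cite[Lemma~5]{MMRV}, \cite[Lemma~2]{Kaced}}]\label{lem:AK}
Let $h$ be almost entropic on $Q$, and let $P_1,P_2,Z\subseteq Q$. Then $h$ has an almost entropic extension to a new point $z$ such that $h(z\mid P_1P_2)=0$ and $h(P\mid z)=h(P\mid Z)$ for each $P\in\{P_1,P_2,P_1P_2\}$.
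\end{lemma}

\begin{theorem}[\cite{KMS}]\label{thm:KMS}
For every computable function $f$ there is a finitely presented residually finite group whose word problem cannot be decided in time $O(f)$.
\end{theorem}

Take a finite presentation of a group $\Gamma$, listing the words $aa^{-1}$ and $a^{-1}a$ among the relators, and take a non-empty word $w$. We build a variant of the partial Dowling geometries of \cite{KY}. Let $\gamma$ be a new letter. Let $S$ consist of all single letters and all prefixes of the relators, of $w\gamma$ and of $\gamma w$. Write $e$ for the empty word. The \emph{rules} are $st=r$, whenever $s,t,r\in S$ and $r$ is the concatenation of $s$ and $t$, and $re=e$ for each relator $r$.

Below, $i,j,k,l$ always enumerate $\{1,2,3,4\}$ in some order. The points of $Q$ are $o_1,\ldots,o_4$ and $s_{ij}$ for $s\in S$. The family $\cI$ consists of all pairs, the triples $\{o_i,o_j,s_{ij}\}$, and the triples $\{s_{ij},t_{jk},r_{ik}\}$ for rules $st=r$. The family $\cJ$ consists of
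\[
\{o_1,o_2,o_3,o_4\},\quad\{s_{ij},o_i,o_k,o_l\},\quad\{s_{ij},o_j,o_k,o_l\},\quad
J^*=\{(w\gamma)_{12},(\gamma w)_{12},o_3,o_4\}.
\]

\begin{lemma}\label{lem:lin}
If $w\ne1$ in some finite quotient of $\Gamma$, then the configuration is linear.
\end{lemma}
\begin{proof}
Let $\rho$ be the regular representation of the quotient, on a space $V$ over a large finite field. Let $\rho(\gamma)$ be diagonal with distinct non-zero entries. Since $\rho(w)$ moves every basis vector, $\rho(w\gamma)-\rho(\gamma w)$ is invertible. Assign to $o_i$ the map $(v_1,\ldots,v_4)\mapsto v_i$, and to $s_{ij}$ the map $v_i-\rho(s)v_j$. For a rule $st=r$ we have
\[
v_i-\rho(r)v_k=(v_i-\rho(s)v_j)+\rho(s)(v_j-\rho(t)v_k).
\]
This gives the bound for the triples of rules, and the other members of $\cI$ are immediate. The maps $\pi_J$ are bijective because the matrices $\rho(s)$ and $\rho(w\gamma)-\rho(\gamma w)$ are invertible.
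\end{proof}

\begin{lemma}[after Yashfe \cite{Yashfe}]\label{lem:infeas}
If $w=1$ in $\Gamma$, then the configuration is infeasible.
\end{lemma}
\begin{proof}
Suppose $h$ witnesses feasibility, and let $J\in\cJ$. However we split $J$ into two pairs, they have value $2$ and are independent. So any two points of $J$ are independent, with values summing to $2$. It follows that $h(Y)=|Y|$ for all $Y\subseteq J$.

Call $u$ an \emph{$ij$-arrow} if $h(u)=1$ and $h(uo_i)=h(uo_j)=h(uo_io_j)=2$. Each $s_{ij}$ is one. Consider a path of $r$ arrows through $r+1$ distinct indices. Together with any one of the corresponding $o_i$, it has the same closure as all $r+1$ of them. Hence the path has value $r$. Moreover:
\begin{quote}
$(*)$ If a set $Y$ of arrows lies in the closure of the path and uses only $d$ of its indices, then $h(Y)\le d-1$.
\end{quote}
Indeed, $Y$ together with the path has value $r$, and $Y$ together with those $d$ points $o_i$ has value $d$. The union has value $r+1$, and submodularity gives $(*)$.

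A \emph{family} $u$ has an $ij$-arrow $u_{ij}$ for each ordered pair of distinct indices. Write $u\cdot v=z$ if $h(u_{ij}v_{jk}z_{ik})\le2$, that is $z_{ik}\in\cl(u_{ij}v_{jk})$, for all $i,j,k$. Call $u$ \emph{good} if $e\cdot u=u$ and $u\cdot e=u$. The families $s\in S$ are good and obey the rules.

We claim that good families $u,v$ have a good product in some almost entropic extension. Fix $i,k$, and put $P_1=u_{ij}v_{jk}$, $P_2=u_{il}v_{lk}$ and $Z=o_io_k$. The set $P_1P_2$ contains a path of three arrows and lies in $\cl(u_{ij}e_{jl}v_{lk})$. So each of $P_1,P_2,Z$ has value $2$, each union of two has value $3$, and the union of all has value $4$. The point $z_{ik}$ given by Lemma~\ref{lem:AK} therefore has value $1$ and lies in $\cl(P_1)\cap\cl(P_2)$. By submodularity,
\[
h(Zz_{ik})\le 3+3-4=2,\qquad h(z_{ik}o_i)\ge h(z_{ik})+h(P_1o_i)-h(P_1)=2,
\]
and likewise for $o_k$. So $z_{ik}$ is an $ik$-arrow. Doing this for all $i,k$ gives $u\cdot v=z$. The arrows $z_{ik},e_{kl},z_{il}$ lie in $\cl(u_{ij}v_{jk}e_{kl})$, and $e_{ij},z_{jl},z_{il}$ lie in $\cl(e_{ij}u_{jk}v_{kl})$. By $(*)$, $z$ is good.

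After countably many extensions, any two good families have a good product. Identify $u$ with $u'$ if $h(u_{ij}u'_{ij})=1$ for all $i,j$. By $(*)$ with $d=2$, applied to paths of two and of three arrows, the product is well defined and associative. We obtain a monoid with identity $e$ in which all relators equal $e$. Since $w=1$ in $\Gamma$, the families $w\gamma$ and $\gamma w$ are identified. But then $h(J^*)\le3$.
\end{proof}

\begin{proposition}\label{prop:config}
No algorithm separates the linear configurations from the infeasible ones.
\end{proposition}
\begin{proof}
Compose such an algorithm with the construction above. Its running time is bounded by an increasing computable function $f$ of the length of the presentation and $w$. By Lemmas~\ref{lem:lin} and~\ref{lem:infeas}, it solves the word problem of each finitely presented residually finite group in time $O(f(2|w|))$. This contradicts Theorem~\ref{thm:KMS}.
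\end{proof}

\section{The rational case}\label{sec:rat}

Let $\alpha$ be rational, and let $\eta$ be the reciprocal of its denominator. All values of $\delta$ are multiples of $\eta$, and $\eta\le\min(\alpha,1-\alpha)$. Put $\kappa=(1-\alpha)/\alpha$ and $g=4(1+100/\kappa)$.

\subsection{Wheels}

A \emph{wheel} consists of a cycle $z_1\ldots z_\ell$, its \emph{rim}, with $\lfloor i\kappa\rfloor-\lfloor(i-1)\kappa\rfloor$ pendant edges at $z_i$. These edges are the \emph{spokes}, and their outer ends are the \emph{roots}. Spreading edges evenly around a cycle is a familiar way to obtain balanced graphs \cite{RV}. We fix $\ell$ with $\kappa\ell$ an integer, and so large that we can choose seven spokes whose rim ends are pairwise at distance at least $g$. The wheel has $\ell/\alpha$ edges, so its value under $\delta$ is its number of roots.

\begin{lemma}\label{lem:bal}
Let $Y$ be a non-empty proper subset of the rim, and let $e_Y$ edges have an end in $Y$. Then $|Y|-\alpha e_Y\le-\eta$.
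\end{lemma}
\begin{proof}
A maximal arc of $Y$ with $s$ vertices meets $s+1$ rim edges and more than $s\kappa-1$ spokes, so more than $s/\alpha$ edges in all. Different maximal arcs meet different edges.
\end{proof}

Our sentences cannot demand that variables take distinct values. The next lemma makes up for this.

\begin{lemma}\label{lem:fold}
Let $H$ be a connected graph of girth at least $g$ whose cycle space has dimension at most $100$. Let $H'$ be its image under a non-injective homomorphism. Then $\delta(H')\le\delta(H)-(1-\alpha)$.
\end{lemma}
\begin{proof}
Let $r,r'$ be the dimensions of the two cycle spaces over $\mathbb F_2$, and let $d=v(H)-v(H')\ge1$. Both graphs are connected, so
\[
\delta(H)-\delta(H')=(1-\alpha)d-\alpha(r-r').
\]
If $r'\ge r$ we are done. Otherwise the induced map of cycle spaces has a non-zero kernel. So $H$ has a cycle in which every edge has the same image as some other edge of $H$. Every such edge has an end that is identified with another vertex, and there are at most $2d$ such vertices. Thus $d\ge g/4$, and $(1-\alpha)d-100\alpha\ge1-\alpha$.
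\end{proof}

\subsection{The sentence}

We use wheels of several \emph{sorts}. A sort $\tau$ has an arity $j\le7$. The roots of the first $j$ chosen spokes are its \emph{inputs}, and the remaining roots are its \emph{parameters}. The rim end of the first chosen spoke is its \emph{output}. Each sort has its own variables for its parameters, and $\bar u$ lists all of these. The formula $\tau(w;r_1,\ldots,r_j)$ is the conjunction of the edges of the wheel, with output $w$, inputs $r_1,\ldots,r_j$, and the other rim vertices quantified existentially.

Fix a configuration $(Q,\cI,\cJ)$. The sorts are $A_q$ (for $q\in Q$) and $B_1,\ldots,B_4$ of arity $1$; $S_1,S_2$ of arity $3$; $W^I_1,W^I_2$ (for $I\in\cI$) of arity $|I|+1$; and $Z_2,Z_4$ of arities $5$ and $7$. Suppressing the free variables $\bar u,c,y,b_1,\ldots,b_4$, define
\begin{align*}
\Hit(x,\bar v)&:=\exists s_1s_2z\,\big(S_1(s_1;y,b_1,b_2)\wedge S_2(s_2;y,b_3,b_4)\wedge Z_{|\bar v|}(z;x,\bar v,s_1,s_2)\big),\\
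\Heavy_I(\bar v)&:=\forall x\,\exists w_1w_2\,\big(W^I_1(w_1;c,\bar v)\wedge W^I_2(w_2;c,\bar v)\wedge\Hit(x,w_1,w_2)\big).
\end{align*}
Writing $a_I$ for $(a_q)_{q\in I}$, let $\Phi$ be the sentence
\begin{multline*}
\forall\bar u\,\forall u_0\,\exists c\,\Big(E(u_0,c)\wedge\forall y\,\exists b_1\ldots b_4\,\Big(\bigwedge_{i}B_i(b_i;c)\ \wedge\\
\forall x\,\exists(a_q)_{q\in Q}\,\Big(\bigwedge_{q\in Q}A_q(a_q;c)\wedge\bigwedge_{I\in\cI}\Heavy_I(a_I)\wedge\bigwedge_{J\in\cJ}\Hit(x,a_J)\Big)\Big)\Big).
\end{multline*}
It is conjunctive and has a prenex form with eight quantifier blocks.

Informally, $\forall x\ldots\Hit$ tests whether there are about $L$ tuples to choose from. So a heavy tuple needs about $L^{1/2}$ wheels above it, and no choice of $c$ provides this for many more than $L^{1/2}$ tuples. This matches the ratio of $4$ to $2$ in a configuration. Existential falls short of these numbers by a power of $K$, and the variables $s_1,s_2$ are there to make up the difference.

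\subsection{A strategy for Existential}

We may assume that $G$ contains the union of a constant number of independent copies of $G(n,p')$, with $p'=\Theta(p)$. We call these \emph{layers}. There is one for each edge of each sort of wheel, and one for the atom $E(u_0,c)$. In this subsection, a wheel has an injective rim and takes each edge from its own layer. Its roots may coincide. An event is \emph{overwhelming} if it fails with probability $n^{-\omega(1)}$.

\begin{lemma}\label{lem:hit}
Fix a sort, values for its parameters, and $m\le n^{\eta/3}$ distinct input tuples. Let $U$ be a set of at least $n/s$ vertices containing none of these roots, where $1\le s\le L$. Say that a tuple \emph{succeeds} if it has a wheel with rim in $U$.
\begin{itemize}
\item[(i)] No tuple succeeds with probability at most $2\exp(-\Omega(m/s^\ell))$.
\item[(ii)] If $s\to\infty$, then fewer than $m/s^{\ell+1}$ tuples succeed with probability at most $2\exp(-\Omega(m/s^\ell))$.
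\end{itemize}
\end{lemma}
\begin{proof}
The expected number $\mu$ of wheels is $\Omega(m/s^\ell)$ and $O(m)$. Consider two distinct potential wheels that share an edge in the same layer. Their rims meet. If the second rim has a vertex outside the first, then Lemma~\ref{lem:bal} applies to the set of such vertices. If not, the second wheel still needs a further edge in some layer, because the edges and their layers determine the wheel. So the expected number of such pairs is $\Delta=O(m^2n^{-\eta})=o(1)$. Janson's inequality \cite{JLR} bounds the probability in (i) by $\exp(-\mu+\Delta)$.

In case (ii), we can delete $\lfloor m/s^{\ell+1}\rfloor$ tuples so that none of the rest succeeds. There are $\exp(O(m\ln s/s^{\ell+1}))$ ways to delete them, and we apply (i) to each.
\end{proof}

\begin{lemma}\label{lem:yes}
If the configuration is linear, then $\Phi$ holds a.a.s.
\end{lemma}
\begin{proof}
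Replace $V$ by a power of itself, so that $M=|V|=\Theta(L^{1/4}K^{-0.3})$. Put $\sigma=\lceil K^{0.7}\rceil$. Then
\[
M^4=\Theta(LK^{-1.2}),\qquad M^4\sigma^2=\Theta(LK^{0.2}).
\]
Universal has $n^{O(1)}$ sequences of moves. For each fixed sequence, we show that each of the following stages succeeds overwhelmingly. The stages use different layers, and each depends only on moves already made.

\emph{The choice of $c$.} Existential wants the following wheels, all with distinct outputs:
\begin{itemize}
\item for $q\in Q$ and $v\in V$, an $A_q$-wheel on $c$, whose output we call $a_{q,v}$;
\item for each $i\le4$, a collection of $\lceil L^{3/4}\rceil$ wheels of sort $B_i$ on $c$;
\item for $I\in\cI$, $i\le2$ and each value $(v_q)_{q\in I}$ of $\pi_I$, a collection of $M^2$ wheels of sort $W^I_i$ on $c$ and $(a_{q,v_q})_{q\in I}$.
\end{itemize}
List these $T=O(M^4)$ requests in the order given. Choose disjoint sets $U_0,\ldots,U_T$ of size at least $n/L$ that avoid $\bar u$ and $u_0$. Overwhelmingly $u_0$ has at least $\lfloor n^{\eta/3}\rfloor$ neighbours in $U_0$, and we take that many as candidates for $c$.

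At step $i$, keep the candidates for which request $i$ can be met with rim in $U_i$, and fix such a wheel for each. Different candidates give different input tuples, since $c$ is an input. Different steps examine different pairs of vertices. By Lemma~\ref{lem:hit}(ii) with $s=L$, each step overwhelmingly keeps a fraction at least $L^{-\ell-1}$, as long as $n^{\Omega(1)}$ candidates remain. They do remain, because
\[
L^{(\ell+1)T}=\exp(O(LK^{-0.2}))=n^{o(1)}.
\]
She plays a survivor.

\emph{The choice of $b_1,\ldots,b_4$.} Given $y$, there are at least $L^{3/2}$ pairs $(b_1,b_2)$ among the outputs found. Take $\sigma$ disjoint sets of size at least $n/(2\sigma)$ that avoid $\bar u$, $y$ and these outputs. At step $i$, keep the pairs for which $(y,b_1,b_2)$ has an $S_1$-wheel with rim in the $i$th set. We have $(2\sigma)^{(\ell+1)\sigma}=L^{o(1)}$. So, by Lemma~\ref{lem:hit}(ii), at least $L^{3/2-o(1)}$ pairs survive, except with probability $\exp(-L^{3/2-o(1)})$. She plays one of them, and obtains $\sigma$ distinct values for $s_1$. She chooses $b_3,b_4$ and values for $s_2$ in the same way.

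\emph{The replies to $x$.} Consider a tuple $a_I$ coming from a value of $\pi_I$. For any $x$, it offers $M^4\sigma^2$ inputs $(x,w_1,w_2,s_1,s_2)$ for a $Z_2$-wheel. By Lemma~\ref{lem:hit}(i) with $s=2$, one of them succeeds overwhelmingly. Hence all these tuples satisfy $\Heavy_I$.

For $\xi\in V^4$ put $a_q(\xi)=a_{q,\pi_q(\xi)}$. Fix $x$ and $J\in\cJ$. Since $\pi_J$ is injective, any set of at least $M^4/|\cJ|$ vectors $\xi$ offers $\Omega(M^4\sigma^2)$ distinct inputs $(x,a_J(\xi),s_1,s_2)$ for a $Z_4$-wheel. There are at most $2^{M^4}=n^{o(1)}$ such sets. So, overwhelmingly, $\Hit(x,a_J(\xi))$ fails for fewer than $M^4/|\cJ|$ vectors $\xi$. Some $\xi$ therefore serves for all $J$, and she plays $(a_q(\xi))_{q\in Q}$.
\end{proof}

\subsection{A strategy for Universal}

Universal begins by playing fixed distinct vertices for $\bar u$. Put $t=|\bar u|+3+(12+8/\eta)\ell$. A tuple $P$ of vertices is \emph{clean} if its entries are distinct and
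\[
\delta(X)>|P|-(1-\alpha)
\]
for every subgraph $X$ of $G$ that contains $P$ and has at most $t$ vertices.

\begin{lemma}\label{lem:clean}
A.a.s.\ the following hold.
\begin{itemize}
\item[(i)] The tuple $(\bar u,c)$ is clean for all but at most $K/p$ vertices $c$.
\item[(ii)] If $P$ is clean and $|P|<t$, then $(P,x)$ is clean for all but at most $n^{1-\eta+o(1)}$ vertices $x$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), the expected number of subgraphs $X\supseteq\bar u$ with $v(X)\le t$ and $\delta(X)\le|\bar u|+\alpha$ is $O(n^\alpha)$. Apply Markov's inequality. For (ii), let $x\notin P$, and let $X$ witness that $(P,x)$ is not clean. Since $P$ is clean, $\delta(X)-\delta(Y)<1$ whenever $P\subseteq Y\subseteq V(X)$. These differences are therefore at most $1-\eta$. Apply Lemma~\ref{lem:count} to each of the finitely many isomorphism types of $X$.
\end{proof}

In $\Phi$, every input is one of $c,y,x$ or is the output of another wheel. The \emph{ancestry} of a wheel of $\Phi$ is the graph formed by that wheel, the wheels supplying its inputs, and those supplying theirs. Its \emph{base} consists of the variables among $\bar u,c,y,x$ that occur in it.

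\begin{lemma}\label{lem:inj}
Suppose a homomorphism from an ancestry to $G$ sends its base to distinct entries of a clean tuple $P$, where $|P|\le|\bar u|+3$. Then it is injective.
\end{lemma}
\begin{proof}
An ancestry $H$ is connected and has at most $12$ wheels. They have different sorts, so the parameters are leaves. Deleting the input spokes and one edge of each rim leaves a forest, so the cycle space has dimension at most $96$.

Order the wheels so that each follows those supplying its inputs. Given a cycle, consider the last wheel whose rim it meets. The cycle either is that rim or contains an arc of it between two input spokes. So $H$ has girth at least $g$.

Finally, $\delta(H)$ is the size of the base. By Lemma~\ref{lem:fold}, a non-injective image, with the rest of $P$ added as isolated vertices, would show that $P$ is not clean.
\end{proof}

Given $c$, write $A_q$ also for the set of vertices $a$ satisfying $A_q(a;c)$, and likewise $B_i$. Put $A_I=\prod_{q\in I}A_q$. An \emph{$i$-child} of $\bar a\in A_I$ is a vertex $w$ satisfying $W_i^I(w;c,\bar a)$. The next lemma supplies the upper bounds that the logic cannot state.

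\begin{lemma}\label{lem:few}
Let $m=\lceil L^{1/2}K^3\rceil$. A.a.s., whenever $(\bar u,c)$ is clean, $I\in\cI$ and $i\le2$, fewer than $m$ tuples of $A_I$ have $L^{1/2}/K^3$ or more $i$-children.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:inj}, each wheel involved is embedded together with its ancestry. We first show that a vertex $w$ is an $i$-child of at most $t^3$ tuples. Suppose otherwise, and start with the edgeless subgraph $X$ on $\bar u,c,w$. In each of $2/\eta$ rounds, choose a tuple that has $w$ as an $i$-child and has an entry outside $X$. This is possible because $v(X)\le t$ throughout. Add to $X$ the $A_q$-wheels of its entries, and then its $W_i^I$-wheel.

By Lemma~\ref{lem:bal}, adding an embedded wheel whose roots are present never increases $\delta$. The last wheel of each round has the rim vertex $w$ already present. It also has a new edge, namely its spoke to the new entry. So it decreases $\delta$ by at least $\eta$. We end with $\delta(X)\le|\bar u|$, although $(\bar u,c)$ is clean.

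Consequently, $m$ tuples as in the statement would have at least $L/t^3$ distinct $i$-children between them. Put $k=\lfloor L/(2\ell t^3)\rfloor$. For fixed $c$, we count sequences of embedded wheels of the following form. First come $m|I|$ wheels of the sorts $A_q$ on $c$, whose outputs form $m$ tuples. Then come $k$ wheels of sort $W_i^I$, each on $c$ and one of these tuples, and each with its output outside $\bar u$, $c$ and all earlier wheels. If the lemma fails at $c$, then at least $L/(3t^3)$ outputs are available at each of the last $k$ steps. So there are at least $(L/(3t^3))^k$ sequences.

We bound the expected number of sequences one wheel at a time, as in Lemma~\ref{lem:count}. Only $O(L)$ vertices have been used at any stage. For given inputs, the rims consisting of new vertices contribute a factor $O(1)$. Those with both new and old vertices contribute $o(1)$, by Lemma~\ref{lem:bal}. Those with only old vertices contribute $L^{O(1)}$, and are excluded in the last $k$ steps. The expectation is therefore at most $L^{O(m)}(O(m))^k$. By Markov's inequality, the lemma fails at $c$ with probability at most
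\[
L^{O(m)}\big(O(m/L)\big)^k=\exp(-\Omega(LK)),
\]
and we sum over $c$.
\end{proof}

\begin{lemma}\label{lem:no}
If the configuration is infeasible, then $\Phi$ fails a.a.s.
\end{lemma}
\begin{proof}
Suppose not. Then for infinitely many $n$ some graph satisfies $\Phi$ together with the conclusions of Lemmas~\ref{lem:clean} and~\ref{lem:few}, of Lemma~\ref{lem:nbr} for $\varepsilon=\eta/2$, and of Lemma~\ref{lem:count} for all $X$ with at most $t$ vertices. Let Existential follow a winning strategy on such a graph.

Let $\tau$ be a sort, and let $\bar r$ give values to all its inputs except the first. Delete the first input and its spoke from the wheel. Let $D_\tau(\bar r)$ be the set of outputs of the embeddings of what remains, with the given values on the roots. By Lemmas~\ref{lem:count} and~\ref{lem:bal},
\[
|D_\tau(\bar r)|=O\big(n^\alpha+L^\ell n^{\alpha-\eta}\big)\le K/p .
\]
The output of an embedded $\tau$-wheel on $(x,\bar r)$ is a neighbour of $x$ in $D_\tau(\bar r)$.

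By Lemmas~\ref{lem:clean}(i) and~\ref{lem:nbr}(i), Universal can choose $u_0$ so that $(\bar u,c)$ is clean for every neighbour $c$ of $u_0$. Existential plays such a $c$. By Lemmas~\ref{lem:inj} and~\ref{lem:count}, the sets $A_q$ and $B_i$ have size $L^{O(1)}$.

By Lemmas~\ref{lem:clean}(ii) and~\ref{lem:nbr}(ii), he can next choose $y$ so that $(\bar u,c,y)$ is clean and $y$ has fewer than $K^2$ neighbours in each set $D_{S_j}(b,b')$, where $b,b'\in\bigcup_iB_i$. She plays $b_1,\ldots,b_4$. By Lemma~\ref{lem:inj}, each of $s_1,s_2$ now has at most $K^2$ possible values.

Call a tuple \emph{legal} if it lies in some $A_J$ with $J\in\cJ$, or consists of a $1$-child and a $2$-child of the same member of some $A_I$ with $I\in\cI$.
\begin{quote}
$(\dagger)$ For any family of at most $L/K^6$ legal tuples $\bar v$, some vertex $x$ falsifies $\Hit(x,\bar v)$ for all of them.
\end{quote}
To see this, let $D$ be the union of the sets $D_{Z_{|\bar v|}}(\bar v,s_1,s_2)$, over the family and the possible $s_1,s_2$. Then $|D|\le L/(Kp)$. So at least $n^{1-\eta/2}$ vertices $x$ have no neighbour in $D$, and for one of them $(\bar u,c,y,x)$ is clean. For this $x$, a $Z$-wheel witnessing $\Hit(x,\bar v)$ would be embedded, by Lemma~\ref{lem:inj}. Its output would be a neighbour of $x$ in $D$.

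Let $R$ be the set of $a\in\prod_qA_q$ that satisfy $\Heavy_I(a_I)$ for all $I\in\cI$. By $(\dagger)$, each such $a_I$ has more than $L/K^6$ pairs of children. So it has more than $L^{1/2}/K^3$ children of one kind. By Lemma~\ref{lem:few}, the projection of $R$ to $I$ has size $O(L^{1/2}K^3)$.

Let $R'\subseteq R$ be maximal such that its projection to every $J\in\cJ$ is injective. Every member of $R$ agrees with some member of $R'$ on some $J$. If $|R'|\,|\cJ|\le L/K^6$, then $(\dagger)$ gives an $x$ that falsifies $\Hit(x,a_J)$ for all $a\in R'$ and all $J$. Existential would have no reply to this $x$. Hence $|R'|=\Omega(L/K^6)$.

Let $h_n$ be $4/K$ times the joint entropy function, in natural units, of a uniformly random member of $R'$. Then $h_n(I)\le2+o(1)$ for $I\in\cI$, and $h_n(J)\ge4-o(1)$ for $J\in\cJ$. The functions $h_n$ are bounded, because $|A_q|=L^{O(1)}$. Any limit point shows that the configuration is feasible.
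\end{proof}

\subsection{The classification}

Proposition~\ref{prop:config} and Lemmas~\ref{lem:yes} and~\ref{lem:no} give the main result.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$ be rational and let $\lambda>0$. No algorithm separates the conjunctive sentences that hold a.a.s.\ in $G(n,\lambda n^{-\alpha})$ from those that fail a.a.s. This remains true for prenex sentences with eight quantifier blocks.
\end{theorem}

In particular, $\MC(\mathcal B)$ is undecidable for every model $\mathcal B$ of the almost sure first-order theory of $G(n,n^{-\alpha})$, and so is the quantified constraint satisfaction problem of $\mathcal B$.

The sentence $\Phi$ defines a monotone property that is false on edgeless graphs and true on large complete graphs. Its \emph{threshold} is the value of $p$ at which it has probability $1/2$. Since $\Phi$ does not depend on $\lambda$, we obtain the following.

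\begin{corollary}
Let $\alpha\in(0,1)$ be rational. No algorithm separates the conjunctive sentences with threshold $o(n^{-\alpha})$ from those with threshold $\omega(n^{-\alpha})$.
\end{corollary}

\begin{theorem}
Let $\alpha\in(0,1)$ be real. Then $\MC(n^{-\alpha})$ is decidable if and only if $\alpha$ is a computable irrational. The same holds for its restriction to conjunctive sentences.
\end{theorem}
\begin{proof}
By Theorems~\ref{thm:irr} and~\ref{thm:main}, it remains to compute an irrational $\alpha$ from the conjunctive theory. For rational $\beta\in(0,1)$, build the wheel for the exponent $\beta$, and let it have $r$ roots. Let $\Theta_\beta$ be the conjunction of its edges, with the roots quantified universally and then the rim existentially.

Suppose $\alpha<\beta$. By Lemma~\ref{lem:bal}, applied to the complement of $Y$, any subset $Y$ of the rim spans at most $|Y|/\beta$ edges together with the roots. So the wheel is safe over its roots, and $\Theta_\beta$ holds a.a.s.

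Suppose $\alpha>\beta$. By Lemma~\ref{lem:fold}, every homomorphic image $X$ of the wheel has $v(X)-\beta e(X)\le r$, and so $v(X)-\alpha e(X)<r$. A.a.s.\ no such image lies over $r$ fixed distinct vertices, and $\Theta_\beta$ fails. Thus the theory decides whether $\alpha<\beta$.
\end{proof}

\section{Final remarks}

We have not determined whether positive sentences obey a convergence law at rational exponents. For full first-order logic, the interpretation of arithmetic yields non-convergence as well as undecidability \cite{SS}. Our encoding controls sizes only up to powers of $\ln\ln n$, and we do not see how to make it oscillate. Nor do we know whether $\vee$ breaks at a rational exponent.

We have also made no attempt to minimise the number of quantifier blocks. Two of the eight serve only to supply the factor $\sigma^2$, and it would be interesting to know the least number for which Theorem~\ref{thm:main} holds.

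\end{document}
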